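# Ergodic Convergence of the Peaceman–Rachford Method without a KKT Solution and Exact Rates for Semialgebraic Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The ergodic sequence of the Peaceman–Rachford (PR) method with semi-proximal terms is known to converge, with $O(1/k)$ complexity, when the convex problem has a Karush–Kuhn–Tucker (KKT) solution. We keep the method, the averages and the usual positive definiteness condition on the subproblems, and we drop the KKT solution.

For every convex problem with semialgebraic data, feasible or not, we prove that the ergodic sequence divided by $k^\alpha$ converges for a rational $\alpha\in[0,1]$. The known theorem is the case $\alpha=0$. When $\alpha>0$, the limit is nonzero and can be read off a quadratic penalty path. We also obtain the leading terms of the averaged KKT residual, of order $k^{\alpha-1}$, and of the mean objective value. If the primal and dual problems are both feasible, the mean objective value converges at a polynomial rate to an explicit limit, even with a positive duality gap. This covers semidefinite and second-order cone programs.

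For arbitrary convex data with equal finite primal and dual values, the objective error, the feasibility violation and the $\varepsilon$-KKT residual tend to zero. With a gap and without semialgebraicity, the objective values can oscillate.

## 1 Introduction

Our motivating problem is the conic program
$$\min_x\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\ x\in\mathcal K,\tag{1}$$
where $\mathcal K$ is a closed convex cone with dual cone $\mathcal K^*$. In minimization form, its dual is
$$\min_{y,z}\ -\langle b,y\rangle+\delta_{\mathcal K^*}(z)\quad\text{s.t.}\quad A^*y+z=c.\tag{2}$$
If $\mathcal K$ is polyhedral, feasibility of (1) and (2) guarantees a KKT solution. For second-order and semidefinite cones it does not: the optimal values may be unattained, and there may be a duality gap.

Problem (2) is a two-block convex optimization problem (COP), so the preconditioned ADMM (pADMM) of Xiao et al. (2018) applies. Its relaxation factor $\rho$ gives the Douglas–Rachford (DR) method at $\rho=1$ and the PR method at $\rho=2$.

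The paper [EPR], whose convergence theory also appears in Chen et al. (2025), proves that the ergodic sequence converges for all $\rho\in(0,2]$. It also gives $O(1/k)$ bounds on the objective error, the feasibility violation and the KKT residual based on the $\varepsilon$-subdifferential. For the exact KKT residual, Halpern acceleration attains $O(1/k)$ (Sun et al., 2024), while plain averaging of ADMM does not (Chen et al., 2026). All these results assume a KKT solution.

Without one, much less is known.

* **Growth of the iterates.** By Pazy (1971), nonexpansive iterates divided by $k$ converge. This underlies infeasibility detection (Liu et al., 2019; Applegate et al., 2021), but the limit is zero whenever both problems are feasible. The direction of the iterates need not converge for a general nonexpansive map (Ryu, 2018).
* **No duality gap.** Ryu et al. (2019) prove convergence of mean objective values for the DR method under strong duality. Malitsky (2017) proves an $o(k^{-1/2})$ ergodic feasibility rate for the primal-dual hybrid gradient method, for a bounded solution set and an objective bounded below. Andrews et al. (2025) study augmented Lagrangian methods on infeasible problems.
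* **Positive gap.** Ryu et al. (2019) give examples on which the DR method misses the optimal value. Tsuchiya et al. (2023) show that certain infeasible interior-point methods approach a value inside the gap. We know of no general theorem of this kind for a splitting method.

Our contributions are the following. They concern the unmodified pADMM with $\rho\in(0,2]$, under the positive definiteness condition of [EPR].

* For semialgebraic data, we remove the solvability assumption from the ergodic convergence theorem. The rescaled ergodic sequence always converges. Its limit is a KKT solution or, if none exists, a nonzero certificate of degeneracy (Theorems 2.1 and 2.2).
* For semialgebraic data without a KKT solution, we compute the leading terms of the averaged residual and the mean objective value. This identifies the limit value under a finite duality gap (Theorem 2.3).
* For arbitrary convex data, we extend the complexity bounds to all problems that are primal and dual feasible (Proposition 2.2). Examples show that every rational exponent in $[0,1]$ occurs and that the result on gaps fails without semialgebraicity.

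The idea of comparing a nonexpansive recursion with a Puiseux series comes from stochastic games (Bewley & Kohlberg, 1976; see also Bolte et al., 2015). Here we identify the comparison curve with a penalty path, and we follow it accurately enough to control objective values along unbounded iterates.

Section 2 states the results, Section 3 treats conic programs and examples, and Section 4 concludes. The proofs are in the appendices.

**Notation.** All spaces are finite-dimensional and Euclidean. For self-adjoint $\mathcal M\succeq0$, we write $\langle u,w\rangle_{\mathcal M}=\langle u,\mathcal Mw\rangle$ and $\|w\|_{\mathcal M}^2=\langle w,w\rangle_{\mathcal M}$. The symbols $\delta_\Omega$, $f^*$ and $\partial_\varepsilon f$ denote the indicator function, the conjugate and the $\varepsilon$-subdifferential. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function or operator is semialgebraic if its graph is. The letter $C$ denotes constants that do not depend on the iteration counters or on the path parameter $\lambda$.

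## 2 Ergodic convergence properties of the pADMM without a KKT solution

### 2.1 Ergodic convergence

Let $f_1,f_2$ be proper closed convex functions and $B_1,B_2$ linear operators. With $p=(y,z)$, consider
$$\min_p\ F(p):=f_1(y)+f_2(z)\quad\text{s.t.}\quad Bp:=B_1y+B_2z=c.\tag{3}$$
Put $L(p,x)=F(p)+\langle x,Bp-c\rangle$, $L_\sigma(y,z;x)=L(p,x)+\frac\sigma2\|Bp-c\|^2$ and $d(x)=\inf_pL(p,x)$. Let $F_{\rm opt}$ be the value of (3) and let $d_{\rm opt}=\sup_xd(x)$. We call (3) *primal and dual feasible* if $F_{\rm opt}<\infty$ and $d_{\rm opt}>-\infty$.

---
**Algorithm 1** The pADMM for (3)

Input: $\sigma>0$, $\rho\in(0,2]$, self-adjoint $\mathcal T_1,\mathcal T_2\succeq0$, and $w^0=(y^0,z^0,x^0)$. For $t=0,1,\dots$:

1. $\bar z^t=\arg\min_z\{L_\sigma(y^t,z;x^t)+\frac12\|z-z^t\|^2_{\mathcal T_2}\}$;
2. $\bar x^t=x^t+\sigma(B_1y^t+B_2\bar z^t-c)$;
3. $\bar y^t=\arg\min_y\{L_\sigma(y,\bar z^t;\bar x^t)+\frac12\|y-y^t\|^2_{\mathcal T_1}\}$;
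4. $w^{t+1}=(1-\rho)w^t+\rho\bar w^t$.

---

Let $\Sigma_{f_i}\succeq0$ be self-adjoint operators, possibly zero, such that $f_i(u')\ge f_i(u)+\langle\zeta,u'-u\rangle+\frac12\|u'-u\|^2_{\Sigma_{f_i}}$ for all $u'$ whenever $\zeta\in\partial f_i(u)$. We retain one assumption from [EPR]. It can always be met by the choice of $\mathcal T_1$ and $\mathcal T_2$.

**Assumption 2.1.** $\Sigma_{f_i}+B_i^*B_i+\mathcal T_i\succ0$ for $i=1,2$.

For $w=(p,x)$, define
$$\mathcal Tw=\begin{pmatrix}\partial F(p)+B^*x\\ c-Bp\end{pmatrix},\qquad
\mathcal M=\begin{bmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}I\end{bmatrix}.\tag{4}$$
The operator $\mathcal T$ is maximal monotone, and its zeros are the KKT solutions. In general, a self-adjoint $\mathcal M\succeq0$ is *admissible* for $\mathcal T$ if $\widehat{\mathcal T}=(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued and everywhere defined (Bredies et al., 2022).

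**Proposition 2.1** (Sun et al., 2024, Proposition 3.2)**.** *Under Assumption 2.1, the operator $\mathcal M$ in (4) is admissible and $(\mathcal M+\mathcal T)^{-1}$ is Lipschitz continuous. Algorithm 1 coincides with the degenerate proximal point method*
$$\bar w^t=\widehat{\mathcal T}w^t,\qquad w^{t+1}=(1-\rho)w^t+\rho\bar w^t.\tag{5}$$

We index the ergodic sequence by its number of terms:
$$\bar w_a^k=(\bar p_a^k,\bar x_a^k)=\frac1k\sum_{t<k}\bar w^t.$$
Let $\mathcal T$ be any maximal monotone operator, and let $\mathcal M$ be admissible with $(\mathcal M+\mathcal T)^{-1}$ Lipschitz. Theorem 2.1 of [EPR] states that, for $\rho\in(0,2]$, the sequence $\bar w_a^k$ converges to a zero of $\mathcal T$ if one exists. Our first theorem settles the remaining case for semialgebraic operators.

**Theorem 2.1.** *Let $\mathcal T$ be a semialgebraic maximal monotone operator, and let $\mathcal M$ be admissible with $(\mathcal M+\mathcal T)^{-1}$ Lipschitz continuous. Suppose that $\mathcal T$ has no zero. Then there are a rational $\alpha\in(0,1]$, a vector $a$ with $\|a\|_{\mathcal M}>0$, and $\gamma>0$, all depending only on $\mathcal T$ and $\mathcal M$, with the following property. For every $w^0$ and every $\rho\in(0,2]$, the iterates (5) satisfy, with $\tau_k:=\rho k/\alpha$,*
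$$\|\bar w^k-\tau_k^\alpha a\|+\|w^k-\tau_k^\alpha a\|_{\mathcal M}=O(k^{\alpha-\gamma}),\qquad
\bar w_a^k=\frac{\tau_k^\alpha}{1+\alpha}\,a+O(k^{\alpha-\gamma}).\tag{6}$$

We set $\alpha=0$ when $\mathcal T$ has a zero. With this convention, $k^{-\alpha}\bar w_a^k$ converges whether or not a zero exists.

For problem (3), the pair $(\alpha,a)$ can be found without running the algorithm. Let $H=\operatorname{diag}(\sigma B_1^*B_1+\mathcal T_1,\ \mathcal T_2)$. For $\lambda\ge1$, define the *penalty path*
$$p(\lambda)=\arg\min_p\Big\{F(p)+\frac{\sigma\lambda}2\|Bp-c\|^2+\frac1{2\lambda}\|p\|_H^2\Big\},\qquad x(\lambda)=\sigma\lambda\,(Bp(\lambda)-c).\tag{7}$$

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, that $f_1$ and $f_2$ are semialgebraic, and that (3) has no KKT solution. Then Algorithm 1 satisfies (6), the path (7) is well defined, and*
$$a=(a_y,a_z,a_x)=\lim_{\lambda\to\infty}\lambda^{-\alpha}(p(\lambda),x(\lambda)),\qquad\langle a_x,B_1a_y\rangle=0.$$
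*Moreover, with $a_p=(a_y,a_z)$, for all $p\in\operatorname{dom}F$ and $s\ge0$,*
$$\langle a_x,Bp-c\rangle\ge0,\qquad Ba_p=0,\qquad F(p+sa_p)\le F(p).\tag{8}$$
*If $a_x\ne0$, the first inequality is strict for some $p\in\operatorname{dom}F$.*

Thus a nonzero $a_x$ properly separates $c$ from $B(\operatorname{dom}F)$, and a nonzero $a_p$ is a recession direction of (3).

### 2.2 Ergodic iteration complexity

Put $v^t=\mathcal M(w^t-\bar w^t)\in\mathcal T\bar w^t$, and define
$$v_a^k=\frac1k\sum_{t<k}v^t=\frac{\mathcal M(w^0-w^k)}{\rho k},\qquad
\varepsilon_k=\frac1k\sum_{t<k}\langle v^t,\bar w^t-\bar w_a^k\rangle,\qquad
\bar F_k=\frac1k\sum_{t<k}F(\bar p^t).\tag{9}$$
These quantities control the three accuracy measures of [EPR], by the standard averaging argument used there.

**Lemma 2.1.** *Under Assumption 2.1,*
$$v_a^k\in\begin{pmatrix}\partial_{\varepsilon_k}F(\bar p_a^k)+B^*\bar x_a^k\\ c-B\bar p_a^k\end{pmatrix},\qquad
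0\le\bar F_k-F(\bar p_a^k)\le\varepsilon_k\le\frac{\|w^0-\bar w_a^k\|_{\mathcal M}^2}{2\rho k}.$$

If $F$ is affine on its domain, as in (2), then $\bar F_k=F(\bar p_a^k)$.

We first give bounds for arbitrary convex data. The distance to a KKT solution is replaced by
$$R_k^2:=\inf\big\{\|w^0-(\hat p,\hat x)\|^2_{\mathcal M}+4k\,(F(\hat p)-d(\hat x))\ :\ B\hat p=c\big\}.$$

**Proposition 2.2.** *Suppose that Assumption 2.1 holds and that (3) is primal and dual feasible. Then $\|w^t-w^0\|_{\mathcal M}\le2R_k$ for $t\le k$, and*
$$\|B\bar p_a^k-c\|\le\frac{2R_k}{\sqrt\sigma\rho k},\qquad\|v_a^k\|\le\frac{2\|\mathcal M\|^{1/2}R_k}{\rho k},\qquad\varepsilon_k\le\frac{2R_k^2}{\rho k}.$$
*For every feasible $\hat p$ and every $\hat x$,*
$$d(\hat x)-\|\hat x\|\,\|B\bar p_a^k-c\|\le F(\bar p_a^k)\le\bar F_k\le F(\hat p)+\frac{\|w^0-(\hat p,0)\|^2_{\mathcal M}}{2\rho k}.$$
*Moreover, $R_k^2/k\to4(F_{\rm opt}-d_{\rm opt})$. In particular, if $F_{\rm opt}=d_{\rm opt}$, then $F(\bar p_a^k)\to F_{\rm opt}$, $v_a^k=o(k^{-1/2})$ and $\varepsilon_k\to0$.*

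**Remark 2.1.** A KKT solution $w^*$ gives $R_k\le\|w^0-w^*\|_{\mathcal M}$, which recovers the $O(1/k)$ rates of [EPR]. Our constant for $\varepsilon_k$ is four times the one in Proposition 2.2(b) of [EPR], which is too small. To see this, take $\mathcal T=\partial f$ with $f(w)=-w/2+\delta_{(-\infty,0]}(w)$, $\mathcal M=1$, $\rho=2$ and $w^0=1$. Then $(\bar w^0,v^0)=(0,1)$ and $(\bar w^1,v^1)=(-\frac12,-\frac12)$, so $\varepsilon_2=\frac3{16}>\frac18$. The orders in [EPR] are unaffected.

For semialgebraic data, the bounds become asymptotic formulas.

**Theorem 2.3.** *Assume the hypotheses of Theorem 2.2, and put*
$$\kappa=(1-\alpha)\|a_x\|^2/\sigma-\alpha\|a_p\|_H^2.$$
*There is $\gamma>0$ such that the following hold for every $w^0$ and every $\rho\in(0,2]$.*

*(a) We have $\varepsilon_k=O(k^{2\alpha-1})$ and*
$$v_a^k=-\frac{\tau_k^{\alpha-1}}\alpha\mathcal Ma+O(k^{\alpha-1-\gamma}),\qquad
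B\bar p_a^k-c=\frac{\tau_k^{\alpha-1}}\alpha\Big(\frac{a_x}\sigma+B_1a_y\Big)+O(k^{\alpha-1-\gamma}).$$
*In particular, $\|v_a^k\|$ has exact order $k^{\alpha-1}$.*

*(b) If $\alpha\le\frac12$, the limit $V:=\lim_{\lambda\to\infty}F(p(\lambda))$ exists, is finite and satisfies $d_{\rm opt}\le V\le F_{\rm opt}$. If $\alpha>\frac12$, set $V:=0$. Then*
$$\bar F_k=\begin{cases}V+\dfrac{\kappa\,\tau_k^{2\alpha-1}}{2\alpha(2\alpha-1)}+O(k^{2\alpha-1-\gamma}),&\alpha\ne\frac12,\\[2mm] V+O(k^{-\gamma}),&\alpha=\frac12.\end{cases}\tag{10}$$
*If $\alpha<\frac12$, then also $F(\bar p_a^k)=V+O(k^{2\alpha-1})$.*

*(c) If (3) is primal and dual feasible, then $\alpha\le\frac12$. If in addition $F_{\rm opt}=d_{\rm opt}$, then $\alpha<\frac12$.*

**Remark 2.2.** At $\alpha=0$, the orders $k^{\alpha-1}$ and $k^{2\alpha-1}$ both reduce to the $1/k$ of [EPR]. That paper favors $\rho=2$ because its upper bounds scale as $1/\rho$. In Theorem 2.3 the leading terms themselves depend on $\rho$ and $k$ only through $\rho k$. To this order, $k$ PR steps have the same effect as $2k$ DR steps.

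## 3 The ergodic PR method for conic programming

We apply Algorithm 1 to (2), with $f_1(y)=-\langle b,y\rangle$, $f_2=\delta_{\mathcal K^*}$, $B_1=A^*$ and $B_2=I$.

**Corollary 3.1.** *Let $\mathcal K$ be semialgebraic, and let (1) and (2) be feasible. Take $\rho=2$, $\mathcal T_2=0$ and $\mathcal T_1+AA^*\succ0$. Then $\alpha\le\frac12$, $\bar x_a^k\in\mathcal K$, $\bar z_a^k\in\mathcal K^*$, and*
$$\|A\bar x_a^k-b\|+\|A^*\bar y_a^k+\bar z_a^k-c\|=O(k^{\alpha-1}).$$
*Both $\langle b,\bar y_a^k\rangle$ and $\langle c,\bar x_a^k\rangle$ converge at a polynomial rate. The first limit lies between the supremum of $\langle b,y\rangle$ in (2) and the value of (1). The two limits agree if $\alpha<\frac12$. If $\alpha=\frac12$, the second is smaller by $\|a\|_{\mathcal M}^2$.*

In the following examples, $\mathcal T_1=\mathcal T_2=0$ and $\rho\in(0,2]$.

**Example 3.1 (all exponents occur).** Let $\theta<1$ be a nonzero rational number. Let $f_1$ be the closed convex function on $\mathbb R$ that equals $-y^\theta/\theta$ for $y>0$ and $+\infty$ for $y<0$. Take $f_2=\delta_{\{0\}}$ and the constraint $y+z=0$. The path (7) satisfies $y^{\theta-1}=\sigma(\lambda+\lambda^{-1})y$, so
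$$x(\lambda)\sim(\sigma\lambda)^\alpha,\qquad\alpha=\frac{1-\theta}{2-\theta}.$$
This gives every rational $\alpha\in(0,1)$ other than $\frac12$, which appears in the next example. The choice $f_1=\delta_{\{1\}}$ gives $\alpha=1$.

For $0<\theta<1$, the problem has a unique solution and no gap, yet the feasibility violation has exact order $k^{-1/(2-\theta)}$. Hence the exponent $\frac12$ in Proposition 2.2 cannot be improved.

**Example 3.2 (duality gaps).** Let $G:\mathbb R_+^2\to\mathbb R_+$ be continuous, concave and nondecreasing. Assume that $G(\cdot,0)=0$ and that $G(s,u)\to\infty$ as $s\to\infty$ for each $u>0$. On $\mathbb R^3\times\mathbb R^3$, take
$$f_1(y)=-y_1+\delta_\Omega(y),\qquad\Omega=\{y\ge0:\ y_1\le\min\{1,G(y_2,y_3)\}\},\qquad f_2=\delta_{\{z_3=0\}},$$
with the constraint $y-z=0$. Then $F_{\rm opt}=0$, $d_{\rm opt}=-1$ and $\bar F_k=F(\bar p_a^k)$.

1. If $G(s,u)=\sqrt{su}$, which gives a second-order cone constraint, then $\alpha=\frac12$ and
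$$F(\bar p_a^k)\to-\min\{1,\ 1/(2\sigma)\}.$$
As $\sigma$ varies, the limit takes every value in $[d_{\rm opt},F_{\rm opt})$.
2. If $G(s,u)=s^{1/4}u^{1/2}$, then $F(\bar p_a^k)\to F_{\rm opt}$ despite the gap.
3. Let $u_j=2^{-4^j}$ and $\psi(u)=\sum_{j\ge1}j\sqrt{u_j}\min\{1,u/u_j\}$. If $G(s,u)=s^{1/4}\psi(u)^{1/2}$, then $\liminf_k\bar F_k=-1$ and $\limsup_k\bar F_k=0$. So convergence of $\bar F_k$ fails for general convex data.

## 4 Conclusion

For semialgebraic convex problems satisfying Assumption 2.1, one rational exponent governs the ergodic PR method, and the theorem of [EPR] is the case in which this exponent is zero. In every other case, the penalty path (7) determines the leading behavior of the iterates, the averaged residual and the mean objective value.

We claim no faster order when a KKT solution exists, and the remainders in Theorems 2.1 and 2.3 are asymptotic and depend on the problem. When $\alpha=\frac12$ and $F$ is not affine on its domain, we prove convergence of $\bar F_k$ but not of $F(\bar p_a^k)$.

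## A Proofs for Section 2

### A.1 Preliminaries and a tracking lemma

We use two standard facts from real algebraic geometry (see Bochnak et al., 1998).

* By the Tarski–Seidenberg theorem, a set defined by a first-order formula in semialgebraic data is semialgebraic.
* A semialgebraic map on $[1,\infty)$ equals, for large $\lambda$, a convergent Puiseux series $\sum_{j\le j_0}c_j\lambda^{j/n}$. This series can be differentiated termwise.

Expanding the square in (5) gives, for every $q$,
$$\|w^{t+1}-q\|_{\mathcal M}^2=\|w^t-q\|_{\mathcal M}^2-2\rho\langle v^t,\bar w^t-q\rangle-\rho(2-\rho)\|w^t-\bar w^t\|_{\mathcal M}^2.\tag{11}$$
Monotonicity makes $\widehat{\mathcal T}$ firmly nonexpansive in $\|\cdot\|_{\mathcal M}$. The map $w^t\mapsto w^{t+1}$ is therefore nonexpansive in this seminorm, and $\|w^{t+1}-w^t\|_{\mathcal M}$ is nonincreasing. Hence
$$\|v^t\|+\|w^t-\bar w^t\|_{\mathcal M}+\|w^{t+1}-\bar w^t\|_{\mathcal M}\le C.\tag{12}$$
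If $v\in\mathcal Tw$, then $w=(\mathcal M+\mathcal T)^{-1}(\mathcal Mw+v)$. So Lipschitz continuity gives
$$\|w-w'\|\le C\big(\|w-w'\|_{\mathcal M}+\|v-v'\|\big)\qquad(v\in\mathcal Tw,\ v'\in\mathcal Tw').\tag{13}$$

**Lemma A.1.** *Assume the hypotheses of Theorem 2.1. Let $\mathcal N\succeq0$ be self-adjoint with $\mathcal M\preceq2\mathcal N$. Let $q$ be a semialgebraic map on $[1,\infty)$ such that $v(\lambda):=-\mathcal Nq(\lambda)/\lambda\in\mathcal Tq(\lambda)$.*

*(a) The map $v(\cdot)$ is bounded. There are a rational $\alpha\in(0,1]$ and a vector $a$ with $\|a\|_{\mathcal M}>0$ such that, for all sufficiently small $\gamma\in(0,\alpha/2]$,*
$$q(\lambda)=\lambda^\alpha a+O(\lambda^{\alpha-\gamma}),\qquad q'(\lambda)=\alpha\lambda^{\alpha-1}a+O(\lambda^{\alpha-1-\gamma}).\tag{14}$$

*(b) Suppose also that, for all $t\ge0$ and $\lambda\ge1$,*
$$|\langle(\mathcal M-\mathcal N)q(\lambda),\ \bar w^t-q(\lambda)\rangle|\le C(1+\|\bar w^t\|+\|q(\lambda)\|).\tag{15}$$
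*Then, with $\lambda_t=1+\rho t/\alpha$ and $q_t=q(\lambda_t)$,*
$$\|w^t-q_t\|_{\mathcal M}+\|\bar w^t-q_t\|=O(\lambda_t^{\alpha-\gamma}).\tag{16}$$

*Proof.* (a) Monotonicity between the parameters $\lambda$ and $1$, followed by the Cauchy–Schwarz inequality, gives
$$\big(\|q(\lambda)\|_{\mathcal N}-\|q(1)\|_{\mathcal N}\big)\big(\|q(\lambda)\|_{\mathcal N}/\lambda-\|q(1)\|_{\mathcal N}\big)\le0.$$
Thus $\|q(\lambda)\|_{\mathcal N}\le\lambda\|q(1)\|_{\mathcal N}$, and $v(\cdot)$ is bounded.

If $q$ were bounded along a sequence $\lambda\to\infty$, then $v(\lambda)\to0$ along it. The graph of $\mathcal T$ is closed, so $\mathcal T$ would have a zero. Hence $\|q(\lambda)\|\to\infty$, and the Puiseux expansion gives (14) with a rational $\alpha>0$ and $a\neq0$.

By (13) and $\mathcal M\preceq2\mathcal N$, we have $\|q(\lambda)\|\le C(1+\|q(\lambda)\|_{\mathcal M})\le C\lambda$. This forces $\|a\|_{\mathcal M}>0$ and $\alpha\le1$.

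(b) Put $e_t=\|w^t-q_t\|_{\mathcal M}$. By (12) and (13),
$$\|\bar w^t-q_t\|\le C(1+e_t).\tag{17}$$
Using (11), then monotonicity, then (15) and (17), we get
$$\begin{aligned}\|w^{t+1}-q_t\|_{\mathcal M}^2&\le e_t^2-2\rho\langle v(\lambda_t),\bar w^t-q_t\rangle\\
&\le e_t^2+\frac{2\rho}{\lambda_t}\langle q_t,\bar w^t-q_t\rangle_{\mathcal M}+C\,\frac{\lambda_t^\alpha+e_t}{\lambda_t}.\end{aligned}$$
Since $\lambda_{t+1}-\lambda_t=\rho/\alpha$, (14) shows that $h_t:=q_{t+1}-q_t$ satisfies
$$h_t=\frac\rho{\lambda_t}q_t+O(\lambda_t^{\alpha-1-\gamma}),\qquad\|h_t\|\le C\lambda_t^{\alpha-1}\le C.$$
By (12),
$$e_{t+1}^2\le\|w^{t+1}-q_t\|_{\mathcal M}^2-2\langle h_t,\bar w^t-q_t\rangle_{\mathcal M}+C\lambda_t^{\alpha-1}.$$
When the last three displays are combined, the terms containing $\langle q_t,\bar w^t-q_t\rangle_{\mathcal M}$ cancel. We are left with
$$e_{t+1}^2\le e_t^2+C\lambda_t^{\alpha-1-\gamma}e_t+C\lambda_t^{\alpha-1}.$$
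Summing, we find that $m_k=\max_{t\le k}e_t$ satisfies $m_k^2\le C\lambda_k^{\alpha-\gamma}m_k+C\lambda_k^\alpha$. Since $\gamma\le\alpha/2$, this gives $m_k=O(\lambda_k^{\alpha-\gamma})$. Now (17) completes the proof. ∎

### A.2 Proof of Theorem 2.1

For $\lambda\ge1$, the inclusion $-\mathcal Mq/\lambda\in\mathcal Tq$ is equivalent to $q=\widehat{\mathcal T}((1-\lambda^{-1})q)$. The right-hand side depends only on the class of $q$ modulo $\ker\mathcal M$, and it induces a contraction on the quotient space with norm $\|\cdot\|_{\mathcal M}$. So there is a unique solution $q(\lambda)$, and it is semialgebraic in $\lambda$.

Apply Lemma A.1 with $\mathcal N=\mathcal M$, for which (15) is trivial. Since $\lambda_k=1+\tau_k$, (14) and (16) give the first estimate in (6). Averaging over $t<k$ gives the second. The path does not involve $\rho$ or $w^0$, so neither do $\alpha$, $a$ and $\gamma$. ∎

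### A.3 Proof of Theorem 2.2

From now on, $\mathcal T$ and $\mathcal M$ are given by (4). We write $v\in\mathcal Tw$ as $v=(g,-r)$, where $r=Bp-c$ and $g-B^*x\in\partial F(p)$. For every $w'=(p',x')$ with $p'\in\operatorname{dom}F$, convexity gives
$$L(p',x)\ge L(p,x)+\langle g,p'-p\rangle,\qquad L(p,x')-L(p',x)\le\langle v,w-w'\rangle.\tag{18}$$
The next lemma shows that the bilinear term $\langle x',B_1y\rangle$ grows only linearly on points with bounded residuals.

**Lemma A.2.** *For each $\beta>0$ there is $C$ such that*
$$|\langle x',B_1y\rangle|\le C(1+\|w\|+\|w'\|)$$
*whenever $v\in\mathcal Tw$, $v'\in\mathcal Tw'$ and $\|v\|,\|v'\|\le\beta$.*

*Proof.* Let $s=1+\|w\|+\|w'\|$ and $\zeta=(\zeta_1,\zeta_2)=g-B^*x$, so that $\|\zeta\|\le Cs$. Fenchel's equality gives
$$f_1(y)+f_2(z)+f_1^*(\zeta_1)+f_2^*(\zeta_2)=\langle\zeta,p\rangle=\langle g,p\rangle-\langle x,r+c\rangle\le Cs.$$
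Each function on the left has an affine minorant, so each term is at least $-Cs$. Each is therefore also at most $Cs$. The same holds for the primed quantities. By the Fenchel–Young inequality,
$$\langle x',B_1y\rangle=\langle g_1',y\rangle-\langle\zeta_1',y\rangle\ge-Cs-f_1(y)-f_1^*(\zeta_1')\ge-Cs.$$
Likewise, $\langle x',B_2z\rangle\ge-Cs$. These two products sum to $\langle x',r+c\rangle\le Cs$, which gives the upper bound. ∎

*Step 1: the path is well defined.* Let $\Sigma=\operatorname{diag}(\Sigma_{f_1},\Sigma_{f_2})$. If $\Sigma p=0$, $Hp=0$ and $Bp=0$, then Assumption 2.1 gives first $y=0$ and then $z=0$. So $\Sigma+H+B^*B\succ0$. The objective in (7) is therefore coercive and has a strongly monotone subdifferential. Its minimizer exists, is unique, and is semialgebraic in $\lambda$.

*Step 2: the iterates follow the path.* Let $q(\lambda)=(p(\lambda),x(\lambda))$ and $\mathcal N=\operatorname{diag}(H,\sigma^{-1}I)$. The optimality condition of (7) reads $-\mathcal Nq(\lambda)/\lambda\in\mathcal Tq(\lambda)$. Moreover,
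$$\langle(\mathcal M-\mathcal N)w,w'\rangle=\langle x,B_1y'\rangle+\langle x',B_1y\rangle.$$
Since $2\langle x,B_1y\rangle\le\|x\|^2/\sigma+\sigma\|B_1y\|^2$, we have $\mathcal M\preceq2\mathcal N$.

The operator $\mathcal T$ is semialgebraic, so Proposition 2.1 supplies the hypotheses of Theorem 2.1. The residuals $v(\lambda)$ and $v^t$ are bounded by Lemma A.1(a) and (12). Hence Lemma A.2 yields (15), and (14) and (16) hold for the penalty path. The asymptotics of $\bar w^k$ determine $(\alpha,a)$ uniquely, so this is the pair of Theorem 2.1.

Lemma A.2 also gives $\langle x(\lambda),B_1y(\lambda)\rangle=O(\lambda^\alpha)$. Dividing by $\lambda^{2\alpha}$, we get $\langle a_x,B_1a_y\rangle=0$.

*Step 3: the objective along the path.* The function $\varphi(\lambda)=F(p(\lambda))$ is semialgebraic, hence differentiable for large $\lambda$. Since $\zeta=-Hp(\lambda)/\lambda-B^*x(\lambda)$ belongs to $\partial F(p(\lambda))$, the function $\mu\mapsto\varphi(\mu)-\langle\zeta,p(\mu)\rangle$ is minimized at $\mu=\lambda$. Using $Bp(\lambda)=c+x(\lambda)/(\sigma\lambda)$ and (14), we obtain
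$$\varphi'(\lambda)=-\frac{\langle p(\lambda),p'(\lambda)\rangle_H}\lambda-\frac1\sigma\Big\langle x(\lambda),\frac{x'(\lambda)}\lambda-\frac{x(\lambda)}{\lambda^2}\Big\rangle=\kappa\lambda^{2\alpha-2}+O(\lambda^{2\alpha-2-\gamma}),\tag{19}$$
with $\kappa$ as in Theorem 2.3. Thus $\ell:=\lim\lambda^{-\alpha}\varphi(\lambda)$ equals $0$ if $\alpha<1$, and equals $-\|a_p\|_H^2$ if $\alpha=1$.

*Step 4: the certificate.* The residual $Bp(\lambda)-c$ is bounded, so $Ba_p=0$. Fix $p\in\operatorname{dom}F$ and $s\ge0$. The convex combinations $(1-s\lambda^{-\alpha})p+s\lambda^{-\alpha}p(\lambda)$ tend to $p+sa_p$. Since $F$ is closed and convex, $F(p+sa_p)\le F(p)+s\ell\le F(p)$.

Next, apply the second inequality of (18) at $q(\lambda)$, with $w'=(p,0)$:
$$\varphi(\lambda)-F(p)-\langle x(\lambda),Bp-c\rangle\le-\|q(\lambda)\|_{\mathcal N}^2/\lambda+O(1).$$
Divide by $\lambda^\alpha$ and let $\lambda\to\infty$. This shows that $\langle a_x,Bp-c\rangle$ is at least $0$ if $\alpha<1$, and at least $\|a_x\|^2/\sigma$ if $\alpha=1$.

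Finally, each $x(\lambda)$, and hence $a_x$, lies in the span of $B(\operatorname{dom}F)-c$. A nonzero $a_x$ therefore cannot be orthogonal to that set. ∎

### A.4 Proofs of Lemma 2.1 and Proposition 2.2

*Proof of Lemma 2.1.* Write $v^t=(g^t,-r^t)$ and $\zeta^t=g^t-B^*\bar x^t\in\partial F(\bar p^t)$. Let $r_a$ and $\zeta_a$ be the averages of $r^t$ and $\zeta^t$ over $t<k$. Since $\sum_t\langle\bar x^t,r^t-r_a\rangle=\sum_t\langle r^t,\bar x^t-\bar x_a^k\rangle$, we have $\varepsilon_k=\frac1k\sum_t\langle\zeta^t,\bar p^t-\bar p_a^k\rangle$. Averaging the subgradient inequalities gives
$$F(p)\ge\bar F_k+\langle\zeta_a,p-\bar p_a^k\rangle-\varepsilon_k\qquad\text{for all }p.$$
Together with Jensen's inequality $\bar F_k\ge F(\bar p_a^k)$, this proves the inclusion. The choice $p=\bar p_a^k$ gives $\bar F_k-F(\bar p_a^k)\le\varepsilon_k$. The last bound follows by summing (11) with $q=\bar w_a^k$. ∎

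*Proof of Proposition 2.2.* Fix $\hat w=(\hat p,\hat x)$ with $B\hat p=c$ and $\Gamma:=F(\hat p)-d(\hat x)<\infty$. Weak duality gives $\Gamma\ge0$. By (18), $\langle v^t,\bar w^t-\hat w\rangle\ge-\Gamma$. Identity (11), and the same identity with $\rho=1$, then give
$$\|w^{t+1}-\hat w\|^2_{\mathcal M}\le\|w^t-\hat w\|^2_{\mathcal M}+2\rho\Gamma,\qquad\|\bar w^t-\hat w\|^2_{\mathcal M}\le\|w^t-\hat w\|^2_{\mathcal M}+2\Gamma.$$
So the points $w^t$ ($t\le k$) and $\bar w^t$ ($t<k$) lie within $\mathcal M$-distance $(\|w^0-\hat w\|_{\mathcal M}^2+4k\Gamma)^{1/2}$ of $\hat w$. Taking the infimum over $\hat w$, we see that they lie within $\mathcal M$-distance $2R_k$ of $w^0$. The three displayed bounds now follow from (9), Lemma 2.1 and the inequality $\|x+\sigma B_1y\|^2\le\sigma\|w\|_{\mathcal M}^2$.

For any $p'\in\operatorname{dom}F$, use (18) with $w'=(p',0)$ and sum (11). This gives
$$\bar F_k\le F(p')+\langle\bar x_a^k,Bp'-c\rangle+\frac{\|w^0-(p',0)\|^2_{\mathcal M}}{2\rho k}.\tag{20}$$
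The choice $p'=\hat p$ gives the upper bound on the objective. The lower bound follows from $L(\bar p_a^k,\hat x)\ge d(\hat x)$.

Finally, $R_k^2/k\ge4(F_{\rm opt}-d_{\rm opt})$, while $\limsup_kR_k^2/k\le4\Gamma$ for every $\hat w$ as above. This proves the limit. The last assertions follow by letting $k\to\infty$ and then optimizing over $\hat p$ and $\hat x$. ∎

### A.5 Proof of Theorem 2.3

Part (a) follows from (6), (9) and Lemma 2.1, since $\mathcal Ma\ne0$.

For part (c), (6) shows that $\|w^k\|_{\mathcal M}$ has exact order $k^\alpha$. By Proposition 2.2 it is $O(\sqrt k)$, and it is $o(\sqrt k)$ if there is no gap.

It remains to prove (b). We use the penalty path and the notation of Lemma A.1. Subscripts refer to the path and superscripts to the iterates, so $q_t=(p_t,x_t)$ and $v(\lambda_t)=(g_t,-r_t)=O(\lambda_t^{\alpha-1})$. If $\alpha>\frac12$, we decrease $\gamma$ so that $\gamma<2\alpha-1$.

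*Step 1: comparison of Lagrangian values.* Put
$$\Lambda_t=L(\bar p^t,x_t)-L(p_t,x_t)=F(\bar p^t)-F(p_t)+\langle x_t,r^t-r_t\rangle.$$
By the first inequality of (18) and by (16),
$$\Lambda_t\ge\langle g_t,\bar p^t-p_t\rangle\ge-C\lambda_t^{2\alpha-1-\gamma}.$$
By the second inequality of (18), then (11) and (16),
$$\Lambda_t\le\langle v^t,\bar w^t-q_t\rangle+\langle\bar x^t-x_t,r_t\rangle\le\frac{e_t^2-\|w^{t+1}-q_t\|^2_{\mathcal M}}{2\rho}+C\lambda_t^{2\alpha-1-\gamma}.$$
Moreover,
$$\|w^{t+1}-q_t\|^2_{\mathcal M}\ge e_{t+1}^2-2e_{t+1}\|h_t\|_{\mathcal M}\ge e_{t+1}^2-C\lambda_t^{2\alpha-1-\gamma}.$$
The upper bound thus telescopes. Together with the lower bound, this gives
$$\sum_{t<k}\Lambda_t=O(k^{2\alpha-\gamma}).\tag{21}$$

*Step 2: removal of the multiplier term.* Let $\Delta^t=x^t+\sigma B_1y^t$. The last block of $v^t=\mathcal M(w^t-w^{t+1})/\rho$ gives $r^t=(\Delta^{t+1}-\Delta^t)/(\rho\sigma)$. By (14) and (16),
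$$\Delta^t=\lambda_t^\alpha(a_x+\sigma B_1a_y)+\eta^t,\qquad\eta^t=O(\lambda_t^{\alpha-\gamma}).$$
Also, $\lambda_{t+1}^\alpha-\lambda_t^\alpha=\rho\lambda_t^{\alpha-1}+O(\lambda_t^{\alpha-2})$ and $r_t=x_t/(\sigma\lambda_t)$. Therefore
$$r^t-r_t=\lambda_t^{\alpha-1}B_1a_y+\frac{\eta^{t+1}-\eta^t}{\rho\sigma}+O(\lambda_t^{\alpha-1-\gamma}).$$
Take the inner product with $x_t=\lambda_t^\alpha a_x+O(\lambda_t^{\alpha-\gamma})$. Because $\langle a_x,B_1a_y\rangle=0$, the first and third terms contribute $O(\lambda_t^{2\alpha-1-\gamma})$. For the second, summation by parts gives
$$\sum_{t<k}\langle x_t,\eta^{t+1}-\eta^t\rangle=\langle x_k,\eta^k\rangle-\langle x_0,\eta^0\rangle-\sum_{t<k}\langle x_{t+1}-x_t,\eta^{t+1}\rangle=O(k^{2\alpha-\gamma}).$$
Combining this with (21), we obtain
$$\bar F_k=\frac1k\sum_{t<k}\varphi(\lambda_t)+O(k^{2\alpha-1-\gamma}).\tag{22}$$

*Step 3: evaluation.* If $\alpha\ne\frac12$, integrating (19) gives
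$$\varphi(\lambda)=V+\frac{\kappa\lambda^{2\alpha-1}}{2\alpha-1}+O(\lambda^{2\alpha-1-\gamma}).$$
Here $V=\lim\varphi$ is finite if $\alpha<\frac12$. If $\alpha>\frac12$, the constant of integration is absorbed in the remainder. We also have
$$\frac1k\sum_{t<k}\lambda_t^{2\alpha-1}=\frac{\tau_k^{2\alpha-1}}{2\alpha}+O(k^{2\alpha-1-\gamma}).$$
Hence (22) yields (10).

If $\alpha=\frac12$, then $\kappa=0$, because the derivative of a Puiseux series has no $\lambda^{-1}$ term. So (19) gives $\varphi(\lambda)=V+O(\lambda^{-\gamma})$ with $V$ finite, and (10) again follows from (22). The estimate of $F(\bar p_a^k)$ for $\alpha<\frac12$ follows from Lemma 2.1 and part (a).

Finally, let $\alpha\le\frac12$. For every feasible $\hat p$ and every $\hat x$, the definition of $d$ and (7) give
$$d(\hat x)-\langle\hat x,Bp(\lambda)-c\rangle\le\varphi(\lambda)\le F(\hat p)+\frac{\|\hat p\|_H^2}{2\lambda}.$$
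Since $Bp(\lambda)-c\to0$, we conclude that $d_{\rm opt}\le V\le F_{\rm opt}$. ∎

## B Proofs for Section 3

### B.1 Proof of Corollary 3.1

Here $d(x)=-\langle c,x\rangle$ if $x$ is feasible for (1), and $d(x)=-\infty$ otherwise. So (2) is primal and dual feasible, and $\alpha\le\frac12$.

Since $\mathcal T_2=0$, we have $v^t=(A\bar x^t-b,\ 0,\ c-A^*\bar y^t-\bar z^t)$ and $-\bar x^t\in\partial\delta_{\mathcal K^*}(\bar z^t)$. The inclusion means that $\bar x^t\in\mathcal K$, $\bar z^t\in\mathcal K^*$ and $\langle\bar x^t,\bar z^t\rangle=0$. The claims about the residuals and about $\langle b,\bar y_a^k\rangle=-\bar F_k$ follow from Theorem 2.3 if $\alpha>0$, and from Proposition 2.2 if $\alpha=0$.

Complementarity also gives $\langle v^t,\bar w^t\rangle=\langle c,\bar x^t\rangle-\langle b,\bar y^t\rangle$. Summing (11) with $q=0$ and $\rho=2$ yields
$$\langle c,\bar x_a^k\rangle-\langle b,\bar y_a^k\rangle=\frac{\|w^0\|^2_{\mathcal M}-\|w^k\|^2_{\mathcal M}}{4k}.$$
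This is $O(k^{2\alpha-1})$ if $\alpha<\frac12$. If $\alpha=\frac12$, then $\tau_k=4k$, and by (6) it equals $-\|a\|_{\mathcal M}^2+O(k^{-\gamma})$. ∎

### B.2 Verification of Example 3.2

Feasibility forces $y_3=0$ and hence $y_1=0$, so $F_{\rm opt}=0$. The value $d(x)$ can be finite only if $x_1=x_2=0$. The set $\Omega$ contains points with $y_1=1$ and $y_3$ arbitrarily small, so $d(x)\le-1$ for all $x$. Since $d(0)=-1$, we have $d_{\rm opt}=-1$.

*Case 1.* Fix $y_1=s\in[0,1]$ in (7), and minimize over $z$ and over $y_2y_3\ge s^2$. By the arithmetic–geometric mean inequality, the result is
$$-s+\sigma s^2\Big(\sqrt{1+\lambda^{-2}}+\frac1{2\lambda}\Big),$$
attained at $y_2^2=s^2\sqrt{1+\lambda^2}$. The minimizing $s$ tends to $\min\{1,1/(2\sigma)\}$, and the path has exact order $\sqrt\lambda$. Theorems 2.2 and 2.3 give the claim.

*Cases 2 and 3.* Put $G_k=G(\sqrt k,1/\sqrt k)$. Proposition 2.2, (12) and (13) give $\|\bar w_a^k\|\le C\sqrt k$ and $(\bar y_a^k)_3\le\|\bar y_a^k-\bar z_a^k\|\le C/\sqrt k$, where we may take $C\ge1$. Since $G$ is concave, nondecreasing and zero at the origin,
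$$-CG_k\le\bar F_k\le0.\tag{23}$$
In Case 2, $G_k=k^{-1/8}$, which proves the claim.

If $G_k\ge1$, concavity shows that $y'=(1,\ \sqrt k/G_k,\ 1/(G_k\sqrt k))$ belongs to $\Omega$. Use (20) with $p'=(y',z')$, where $z'=(y_1',y_2',0)$. This gives
$$-1\le\bar F_k\le-1+C(1/G_k+1/k).\tag{24}$$
In Case 3, $G_k^2=\psi(u)/\sqrt u$ with $u=k^{-1/2}$. At $u=u_j$, this ratio is at least $j$. At $u=\sqrt{u_ju_{j+1}}$, it equals
$$\sum_{i\le j}i\sqrt{u/u_i}+\sum_{i>j}i\sqrt{u_i/u}=O\big(j^2(u_{j+1}/u_j)^{1/4}\big)\to0.$$
Both choices of $u$ correspond to integers $k$. By (24), $\bar F_k\to-1$ along the first sequence. By (23), $\bar F_k\to0$ along the second. ∎
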